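# Sharp Information-Theoretic Generalization Bounds for Meta-Learning on Unseen Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the worst-case generalization error of meta-learning as a function of the information quantities studied by Chen, Shui and Marchand [1], for both joint and alternate (support–query) training. Their bounds decay as $1/\sqrt{nm}$ for $n$ tasks of $m$ examples, but they fail on unseen tasks. We identify the missing terms as products of a meta-level and a task-level quantity. For MAML we prove a finer bound, valid in every task environment, in which information visible only from $k$ examples of a task is discounted by a factor of order $1/k$. These weights are optimal. For Meta-SGLD, the inner gradient incoherence enters our bound only through its product with the outer one.

## 1 Introduction

A meta-learner sees $n$ tasks with $m$ examples each and returns a meta-parameter $U$. A base learner then adapts $U$ to a new task. A basic question is whether the information stored in $U$ is paid for by the $n$ tasks or by all $nm$ examples.

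Chen, Shui and Marchand [1] gave the second answer. For a $\sigma$-subgaussian loss, their Theorems 5.1 and 5.2 state

$$
|\mathrm{gen}^{\rm joi}|\le\sqrt{\frac{2\sigma^2 I(U,W_{1:n};S_{1:n})}{nm}},\qquad
|\mathrm{gen}^{\rm alt}|\le\sqrt{\frac{2\sigma^2 I(U,W_{1:n};S^{\rm va}_{1:n}\mid S^{\rm tr}_{1:n})}{nm_{\rm va}}}.\tag{1}
$$

Both inequalities are false as stated (Example 4.1). The valid bound of Jose and Simeone [2] charges the meta-learner $\sqrt{I(U;S_{1:n})/(2n)}$ for losses in $[0,1]$, with no gain from $m$. We determine how much gain is possible.

**Sharp bounds for arbitrary learners.** Theorems 5.1 and 5.2 add explicit terms to (1), and Theorem 7.1 shows that the results are tight for all values of the parameters. In particular, with no assumption of task similarity, query information enters with the weight
$$\frac1n\Big(\frac1{m_{\rm va}}+\frac{1+c}{m_{\rm tr}}\Big)$$
in place of the weight $1/n$ in [2]. Here $c$ is the information that the base learner takes from one support set.

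**A bound chained over the number of shots.** For smooth base learners such as the inner loop of MAML [3], Theorem 6.1 replaces the information about a whole task by the information about $k$ of its examples, summed over $k$ with weights $k^{-2}$. It needs no inner noise and contains no base-learner information. Theorem 7.2 shows that the whole sum is necessary.

**A product bound for Meta-SGLD.** Theorem 6.3 replaces the gradient-incoherence bound of [1]. When tasks differ by no more than sampling noise and the injected noise is large enough, its rate is $1/(nm)$. The rate claimed in [1] for that regime is $1/(m\sqrt n)$.

## 2 Related Work

**Conventional learning-to-learn.** The task environment is due to Baxter [4]. The PAC-Bayes bounds of [5, 6] add an environment-level term to a task-level term. Fallah, Mokhtari and Ozdaglar [7] analyze MAML through stability for strongly convex objectives. We make no convexity assumption.

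**Information-theoretic meta-learning.** The closest valid results are the individual-task bounds of [2]. They assume a subgaussian constant for the loss *after adaptation*, whereas the assumptions of Section 5 concern only fixed predictors. Task similarity is studied in [8], and supersample bounds in [9, 10, 11]. Example 4.1 also contradicts the versions of (1) in [10, Corollary 2] and [11, Theorem 1]. It does not affect the samplewise loss-based bounds of [10]. Those use different quantities, and we do not claim to dominate them on every instance.

**Information-theoretic learning for single tasks.** We build on [12, 13] and on the individual-sample method of [14]. Asadi, Abbe and Verdú [15] chain mutual information over resolutions of the hypothesis space. Our chain runs over sample sizes. Gradient incoherence comes from [16]. The $1/n$ rate for SGLD under sufficient noise is due to [17, 18, 19], and the Hellinger argument in Lemma A.1 is used in [17, 19].

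**Other tools.** Theorem 6.1 combines the jackknife cancellation [20] with the telescoping used in multilevel Monte Carlo [21]. The lower bounds hide information by Shamir's secret sharing [22].

## 3 Preliminaries

**Basic notations.** All spaces are standard Borel and logarithms are natural. We write $D_{\rm KL}$ for relative entropy, $\mathrm{TV}\in[0,1]$ for total variation distance, and
$$\langle x\rangle=\min\{x,1\},\qquad x\in[0,\infty].$$
A variable $X$ is $\sigma$-subgaussian if $\mathbb E e^{t(X-\mathbb EX)}\le e^{t^2\sigma^2/2}$ for all real $t$. For a loss $\ell$, the risk of $w$ on a task $\mu$ is $R_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$. Its average loss on a sample $S$ is $R_S(w)$.

**Information-theoretic bound for single task learning.**

**Theorem 3.1** ([12, 13]). *If $g(x,Y)$ is centered and $\sigma$-subgaussian for every fixed $x$, then $|\mathbb E g(X,Y)|\le\sqrt{2\sigma^2I(X;Y)}$.*

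## 4 Problem Setup

Tasks $\mu_1,\dots,\mu_n$ are drawn independently from an environment $\tau$, and $S_i\sim\mu_i^m$.

### Meta Learner & Base Learner

The meta-learner is an arbitrary kernel $P_{U|S_{1:n}}$. The base learner is a kernel $P_{W|U,A}$, where $A$ is the sample used for adaptation. On training task $i$ it produces $W_i$ from $(U,A_i)$. The true meta risk $R_\tau(u)$ is the mean of $R_\mu(W)$ when $(\mu,A)$ is a fresh task with its sample and $W\sim P_{W|u,A}$.

### Joint Training & Alternate Training

In *joint training*, $A_i=S_i$. In *alternate training*, $S_i$ consists of a support set $A_i=S_i^{\rm tr}$ of size $m_{\rm tr}$ and a query set $S_i^{\rm va}$ of size $m_{\rm va}$. The meta generalization errors are

$$
\mathrm{gen}^{\rm joi}=\mathbb E\Big[R_\tau(U)-\frac1n\sum_iR_{S_i}(W_i)\Big],\qquad
\mathrm{gen}^{\rm alt}=\mathbb E\Big[R_\tau(U)-\frac1n\sum_iR_{S^{\rm va}_i}(W_i)\Big].
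$$

The adaptation sample has the same size in training and testing. In [1] it always has size $m$ at test time, but an arbitrary base learner is unconstrained at a size never used in training. The following example applies under either convention.

**Example 4.1.** Take a single task, uniform on $\{\pm1\}$, and let $Z_i$ be the first example of $A_i$. Set
$$U=\mathrm{sign}\Big(\sum_iZ_i\Big),\qquad W_i=UZ_i,\qquad \ell(w,z)=\frac{1-w}2,$$
with $\mathrm{sign}(0)=1$. Then $R_\tau(U)=1/2$, and both errors equal $\mathbb E|\sum_iZ_i|/(2n)$. This is of order $n^{-1/2}$ for every $m$.

The first information in (1) is at most $n\log2$, so the first bound tends to zero as $m\to\infty$. The second bound is zero. The proofs in [1] identify $R_\tau(U)$ with the risk of an independent copy of $W$, but such a copy has not been adapted to the new sample.

This loss is constant in $z$. Rescaling it shows that subgaussianity alone cannot bound the error, so we also bound the risks.

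**Assumption 1.** There are $\sigma>0$ and $0<\rho\le1/2$ such that, for every fixed $w$:

1. on every task $\mu$, the loss $\ell(w,Z)$ is $\sigma$-subgaussian and $R_\mu(w)\in[0,1]$;
2. $R_\mu(w)$ is $\rho$-subgaussian under $\mu\sim\tau$.

Part 2 always holds with $\rho=1/2$. Every loss in $[0,1]$ satisfies the assumption with $\sigma=\rho=1/2$.

## 5 Information-Theoretic Generalization Bounds

We use three information quantities, each averaged over the training tasks:

$$
a=\frac1n\sum_iI(U;A_i),\qquad b=\frac1n\sum_iI(U;S_i^{\rm va}\mid S_i^{\rm tr}),\qquad c=\frac1n\sum_iI(W_i;A_i\mid U).
$$

By Lemma A.3 they are dominated by their full-sample counterparts:

$$
na\le I(U;A_{1:n}),\qquad n(a+c)\le I(U,W_{1:n};A_{1:n}),\qquad nb\le I(U;S^{\rm va}_{1:n}\mid S^{\rm tr}_{1:n}).\tag{2}
$$

The last information equals the second one in (1), because $W_i$ is drawn from $(U,S_i^{\rm tr})$.

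### 5.1 Mutual Information Bound in Joint Training

**Theorem 5.1.** *Under Assumption 1, all meta-learners and base learners satisfy*

$$
|\mathrm{gen}^{\rm joi}|\le\sqrt{\frac{2\sigma^2(a+c)}{m}}+5\sqrt{\langle a\rangle\,\langle\rho^2+a+c\rangle}.
$$

The proof is in Appendix B.1.

**Discussions.** With $I=I(U,W_{1:n};S_{1:n})$, the theorem and (2) give
$$|\mathrm{gen}^{\rm joi}|\le\sqrt{\frac{2\sigma^2I}{nm}}+5\rho\sqrt{\frac In}+\frac{5I}n.$$
The first term is the bound claimed in [1]. That claim is therefore correct up to a constant when $\rho^2+I/n=O(\sigma^2/m)$.

For bounded losses, the environment-level term in [2] has order $\sqrt a$. Theorem 5.1 multiplies it by $\sqrt{\langle\rho^2+a+c\rangle}$. To first order, information in $U$ is harmful only to the extent that tasks differ or the base learner reacts to its sample.

### 5.2 Conditional Mutual Information Bound for Alternate Training

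Define
$$s^2=\Big(\frac1{\rho^2}+\frac{m_{\rm tr}}{\sigma^2}\Big)^{-1}.$$
This measures how uncertain the risk of a fixed predictor remains once the support set is known.

**Theorem 5.2.** *Under Assumption 1, all meta-learners and base learners satisfy*

$$
|\mathrm{gen}^{\rm alt}|\le\sqrt{\frac{2\sigma^2b}{m_{\rm va}}}+5\sqrt{\langle a\rangle\,\langle\rho^2+a+c\rangle}+4\sqrt{\langle b\rangle\,\langle s^2(1+a+b+c)\rangle}.
$$

The proof is in Appendix B.2.

**Discussions.** The first term accounts for fitting the sampling noise of the query sets, and it is the only one present in (1). The second accounts for memorizing support sets. The third accounts for properties of a task that its query set reveals and its support set does not.

For losses in $[0,1]$ and an arbitrary environment, the theorem gives

$$
|\mathrm{gen}^{\rm alt}|\le C\sqrt{\frac{I(U;S^{\rm tr}_{1:n})}{n}}+C\sqrt{\frac{I(U;S^{\rm va}_{1:n}\mid S^{\rm tr}_{1:n})}{n}\Big(\frac1{m_{\rm va}}+\frac{1+c}{m_{\rm tr}}\Big)}
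$$

with $C$ absolute. Indeed, this is trivial for $a>1$, and otherwise $\langle b\rangle(1+a+b+c)\le b(3+c)$.

For such losses, Theorem 5.2 never exceeds a constant times the bound $\sqrt{(a+b)/2}$ that follows from [2]. It is smaller by a factor of order $\sqrt m$ when the split is balanced, $c=O(1)$ and $a=O(b/m)$.

## 6 Generalization Bounds for Gradient-Based Algorithms

### 6.1 Bound for MAML Chained over the Number of Shots

A deterministic inner loop can have $c=\infty$, in which case Theorem 5.2 gains nothing from $m$. Smoothness can replace the control of $c$.

Suppose the base learner uses its support set through the empirical measure $\nu$, and is defined for every finitely supported probability measure $\nu$. Let $F_{u,z}(\nu)$ be the expected loss at $z$ after adapting $u$ to $\nu$.

**Definition.** The base learner has *curvature at most $M$* if each $F_{u,z}$ is $C^2$ on the probability simplex of every finite set of examples, and
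$$\Big|\frac{d^2}{dt^2}F_{u,z}\big(\nu+t(\nu'-\nu)\big)\Big|\le M\,\mathrm{TV}(\nu,\nu')^2,\qquad 0\le t\le1.$$

For example, suppose $\ell$ is $C^3$ in $w$, with first three derivatives bounded in operator norm by $G$, $L$ and $H$. Then $K$ full-batch gradient steps of size $\beta$, with or without additive noise, have curvature at most

$$
12LG^2\Lambda^2+4HG^3\Lambda^3,\qquad\Lambda=\beta\sum_{r=0}^{K-1}(1+\beta L)^r.\tag{3}
$$

This expression does not involve the sample size, the dimension or the noise level.

Let $Z_{i,0}$ be a uniformly chosen query example of task $i$. Let $Z_{i,1},\dots,Z_{i,m_{\rm tr}}$ be its support set in uniformly random order. The *$k$-shot information* is
$$I_k=\frac1n\sum_iI(U;Z_{i,0},Z_{i,1},\dots,Z_{i,k}).$$
It is nondecreasing in $k$ and at most $a+b$.

**Theorem 6.1.** *Let $\ell\in[0,1]$, and let the base learner have curvature at most $M$, where $M$ is an integer with $1\le M\le m_{\rm tr}$. For every environment and every meta-learner,*

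$$
|\mathrm{gen}^{\rm alt}|\le\sqrt{\langle I_M/2\rangle}+\sum_{k=M+1}^{m_{\rm tr}}\frac{M}{k^2}\sqrt{\langle I_k/2\rangle}.
$$

**Corollary 6.2.** *Under the same hypotheses,*

$$
|\mathrm{gen}^{\rm alt}|\le\sqrt{\frac{2I(U;\mu_{1:n})}{n}+\frac{2I(U;S^{\rm va}_{1:n}\mid S^{\rm tr}_{1:n})}{nm_{\rm va}}}+\sqrt{\frac{5M\,I(U;S^{\rm tr}_{1:n}\mid\mu_{1:n})}{nm_{\rm tr}}}.
$$

Appendix B.3 proves both statements and (3).

**Discussions.** The weights in Theorem 6.1 sum to at most $2$, so the bound is at most twice $\sqrt{(a+b)/2}$. It can be much smaller. If $I_k=0$ for $k\le k^*$, where $k^*\ge M$, it is at most
$$\frac M{k^*}\sqrt{\frac{I(U;S_{1:n})}{2n}}.$$
For $k^*$ of order $m$ this decays as $1/(m\sqrt n)$, which is faster than the rate claimed in (1).

Corollary 6.2 is a valid form of (1) for MAML. Only information about the task distributions themselves is charged at rate $1/n$ under the root.

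### 6.2 Bound for Meta-SGLD with Gradient Incoherence

Start from a data-independent $U^0$. At step $t$, draw a fresh uniform set $\mathcal B_t$ of $B<n$ tasks and set
$$U^t=U^{t-1}-\frac{\eta_t}{B}\sum_{i\in\mathcal B_t}g_{t,i}+\xi_t,\qquad\xi_t\sim\mathcal N\Big(0,\frac{2\eta_t}{\gamma_t}\mathbb I\Big).$$
The meta-gradient $g_{t,i}$ is defined for every $i$. It is any function of $U^{t-1}$, $S_i$ and fresh independent randomness, which covers first-order and second-order MAML. The output is $U=U^T$.

The base learner starts from $W_i^0=U$ and takes $K$ Langevin steps. Step $k$ has size $\beta_k$, uses a gradient $h_{i,k}$ computed from the support set, and adds noise of variance $2\beta_k/\gamma'_k$.

Let $p=B/n$, and let $(i,i')$ be a uniform pair of distinct tasks. Fix any data-independent vector field $\bar h$, such as the gradient of the average risk. Define

$$
\Delta_t^2=\frac{\eta_t\gamma_t}{2B^2}\|g_{t,i}-g_{t,i'}\|^2,\qquad
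\varepsilon_{\rm out}=\sum_{t=1}^T\mathbb E\min\Big\{\frac{p\Delta_t^2}2,\ p^2\big(e^{\Delta_t^2}-1\big)\Big\},
$$
$$
\varepsilon_{\rm in}=\sum_{k=1}^K\frac{\beta_k\gamma_k'}4\,\mathbb E\|h_{i,k}-\bar h(W_i^{k-1})\|^2.
$$

**Theorem 6.3.** *Under Assumption 1, Meta-SGLD satisfies*

$$
|\mathrm{gen}^{\rm alt}|\le\sqrt{\frac{2\sigma^2\varepsilon_{\rm out}}{m_{\rm va}}}+7\sqrt{\varepsilon_{\rm out}\,\langle\rho^2+\varepsilon_{\rm out}+\varepsilon_{\rm in}\rangle}.
$$

The proof is in Appendix B.4.

**Discussions.** In [1, Theorem 6.2], the inner incoherence is summed over all $TB$ inner loops and added to the outer one. Here it is measured on one inner loop, capped at $1$, and multiplied by the outer one.

If $\Delta_t\le1$ almost surely, then
$$\varepsilon_{\rm out}\le n^{-2}\sum_t\eta_t\gamma_t\,\mathbb E\|g_{t,i}-g_{t,i'}\|^2.$$
The factor $n^{-2}$ is the mechanism of [17, 18, 19]. Suppose also that the split is balanced, the schedules are fixed, and $\rho^2$ and all mean squared gradient differences are $O(1/m)$. Then Theorem 6.3 is $O(1/(nm))$. Applying [19] with tasks as examples gives $O(1/(n\sqrt m))$ for bounded losses.

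The incoherence must be measured across tasks. If every task is a point mass, both support–query incoherences of [1] vanish, but the error need not. Take the tasks $\delta_{\pm1}$ with equal probability, $\ell(w,z)=(1-z\sin w)/2$, $U^0=0$, $T=B=1$ and $\eta_1=2$. As the inner step sizes tend to zero, the error tends to $e^{-2/\gamma_1}\sin(1)/(2n)>0$.

## 7 Matching Lower Bounds

### 7.1 Arbitrary Learners

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. Fix $n,m_{\rm tr},m_{\rm va}\ge1$, $\sigma>0$, $\rho\in(0,1/2]$ and numbers $a,b,c\ge0$. There are an environment and a loss satisfying Assumption 1, and learners with*
$$I(U;A_{1:n})\le na,\qquad I(U;S^{\rm va}_{1:n}\mid S^{\rm tr}_{1:n})\le nb,\qquad I(W_i;A_i\mid U)\le c\ \text{ for all } i,$$
*such that $\mathrm{gen}^{\rm alt}$ is at least $1/C$ times the right side of Theorem 5.2. The same holds for joint training and Theorem 5.1, for every $m\ge1$, with the middle constraint omitted.*

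The upper bounds use individual-task information, and the lower bounds meet the stricter full-sample constraints. The worst case is therefore determined for both. The proof is in Appendix B.5.

### 7.2 MAML

**Theorem 7.2.** *There is an absolute constant $C$ with the following property. Fix integers $n\ge1$, $1\le M\le m_0$ and $m_{\rm tr}\ge1280\,m_0$, and any sequence $0\le\alpha_1\le\dots\le\alpha_{m_{\rm tr}}\le1$. There are an environment, a smooth loss in $[0,1]$, a one-step MAML base learner of curvature at most $M$, and a meta-learner such that $I_k\le\alpha_k$ for all $k$ and*

$$
\mathrm{gen}^{\rm alt}\ge\frac1C\Big(\sqrt{\alpha_M}+\sum_{k=M+1}^{m_0}\frac M{k^2}\sqrt{\alpha_k}\Big).
$$

The weights of Theorem 6.1 are thus optimal, and its sum cannot be replaced by a maximum over scales. The lower bound does not cover the last range of shots, $k>m_{\rm tr}/1280$. The proof is in Appendix B.6.

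## 8 Conclusion

The bounds (1) account for sampling noise within the training tasks. We have found the further terms needed on unseen tasks and shown that each is necessary. For smooth adaptation, the cost of stored information decreases with the number of examples needed to detect it. All results are in expectation, and we report no experiments. Whether Theorem 6.3 is tight for Meta-SGLD itself remains open.

## Appendix A Technical Lemmas

**Lemma A.1.** *Let $D=D_{\rm KL}(P\|Q)$. Then $\mathrm{TV}(P,Q)\le\sqrt{\langle D/2\rangle}$, and every square-integrable $g$ satisfies*
$$|\mathbb E_Pg-\mathbb E_Qg|^2\le2\langle D\rangle\,(\mathbb E_Pg^2+\mathbb E_Qg^2).$$
*If $|g|\le1$, then also $\mathbb E_Qg^2\le2\mathbb E_Pg^2+2D$.*

*Proof.* The first claim is Pinsker's inequality. For densities $p,q$, recall that $\int(\sqrt p-\sqrt q)^2\le D$. The function $(p-q)^2/(p+q)$ is at most both $2(\sqrt p-\sqrt q)^2$ and $p+q$, so its integral is at most $2\langle D\rangle$. Cauchy–Schwarz gives the second claim. The third follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. ∎

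**Lemma A.2.** *Under the hypotheses of Theorem 3.1, $\mathbb Eg(X,Y)^2\le4\sigma^2\big(I(X;Y)+\tfrac12\big)$.*

*Proof.* Integrating the subgaussian inequality against $t\sim\mathcal N(0,1/(2\sigma^2))$ gives $\mathbb Ee^{g(x,Y)^2/(4\sigma^2)}\le\sqrt2$ for each $x$. Apply the Donsker–Varadhan inequality to $g^2/(4\sigma^2)$, with reference measure $P_X\otimes P_Y$. ∎

**Lemma A.3.** *If $X_1,\dots,X_N$ are independent, then $\sum_jI(Y;X_j)\le I(Y;X_{1:N})$. If they are also exchangeable given $Y$, then $I(Y;X_{1:k})\le\frac kNI(Y;X_{1:N})$.*

*Proof.* By independence, the $j$th term of the chain rule equals $I(Y,X_{1:j-1};X_j)$. This is at least $I(Y;X_j)$, and under exchangeability it is nondecreasing in $j$. ∎

The first two inequalities in (2) follow directly. For the third, apply the lemma given $S^{\rm tr}_{1:n}$ and use
$$I(U;S_i^{\rm va}\mid S^{\rm tr}_{1:n})=I(U,S^{\rm tr}_{-i};S_i^{\rm va}\mid S_i^{\rm tr})\ge I(U;S_i^{\rm va}\mid S_i^{\rm tr}).$$

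**The table learner.** Most of our lower bounds use the following meta-learner. Each task has a label $l$, which is uniform on $[n]$, independent of the rest of the task, and shown in every example. The remaining data of the task determine centered *scores* $X_j\in[-1,1]$. Call a training task a *leader* if no earlier task has its label.

Given constants $\kappa_j\in[0,1]$, the learner outputs a table of conditionally independent signs $U_{l,j}$. The mean of $U_{l,j}$ is $\kappa_jX_{i,j}$ if task $i$ is the leader with label $l$. It is $0$ if $l$ is unused.

**Lemma A.4.** *The table learner has the following properties.*

1. *Any set $\mathcal J$ of columns has information at most $n\sum_{j\in\mathcal J}\kappa_j^2$ about $S_{1:n}$.*
2. *Let $\Xi$ be an integrable function of the unlabelled data of a task, with $\mathbb E[X_j\Xi]\ge0$. Then $\frac1n\sum_i\mathbb E[U_{l_i,j}\Xi_i]\ge\frac12\kappa_j\mathbb E[X_j\Xi]$. The corresponding expectation on a fresh task is zero.*
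3. *Let $\mathcal G_i$ be information about task $i$ that determines its label and its scores outside $\mathcal J$. Suppose that, given $\mathcal G_i$, its scores in $\mathcal J$ are independent and centered. Then the columns in $\mathcal J$ are uniform and independent of $\mathcal G_{1:n}$ together with the other columns.*

*Proof.* A sign of mean $x$ has relative entropy at most $x^2$ with respect to a uniform sign. Comparing with the uniform table gives part 1.

In part 2, a leader contributes $\kappa_j\mathbb E[X_j\Xi]$. For any other task, including a fresh one, the table entry is centered and independent of $\Xi$ given the labels. The expected fraction of leaders is $1-(1-1/n)^n\ge1/2$.

In part 3, condition on $\mathcal G_{1:n}$ and the other columns. Distinct entries then use independent centered scores, so they are independent uniform signs. ∎

**Lemma A.5** ([22]). *Let $f(x)=\theta x^k+\sum_{r<k}\theta_rx^r$ over a finite field, where the $\theta_r$ are uniform, mutually independent and independent of $\theta$. The values of $f$ at any $k$ or fewer points are independent of $\theta$. Its values at $k+1$ distinct points determine $\theta$.*

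*Proof.* By interpolation, the lower-order part takes independent uniform values at any $k$ or fewer distinct points, and $k+1$ values determine $f$. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 5.1

Fix a training task $i$ and drop its index from $\mu,A,W$. Write $a_i,b_i,c_i$ for its terms in $a,b,c$, and put $\bar R(w)=\mathbb E_{\mu\sim\tau}R_\mu(w)$. We use three laws of $(U,\mu,A,W)$:

- $P$ is the actual law.
- $P^0=P_{U,A}\,P_{\mu|A}\,P_{W|U,A}$ redraws the task from its posterior given $A$.
- $Q=P_U\,P_A\,P_{\mu|A}\,P_{W|U,A}$ is the law on a fresh task.

Let $r=R_\mu(W)$. Then $\mathbb E_Qr=\mathbb ER_\tau(U)$ and $D_{\rm KL}(P^0\|Q)=a_i$. We first show that, in either training mode,

$$
|\mathbb E_Qr-\mathbb E_{P^0}r|\le5\sqrt{\langle a_i\rangle\langle\rho^2+a_i+c_i\rangle}.\tag{4}
$$

Let $P_{W|U}$ be the conditional law under $P$. Define $g=g_1+g_2$, where
$$g_1=\int R_\mu\,d(P_{W|U,A}-P_{W|U}),\qquad g_2=\int(R_\mu-\bar R)\,dP_{W|U}.$$
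Under both $P^0$ and $Q$, the variable $g$ equals $\mathbb E[r\mid U,\mu,A]$ minus the same $[0,1]$-valued function of $U$. Hence $|g|\le1$. Since $U$ has the same law under both, the left side of (4) equals $|\mathbb E_Qg-\mathbb E_{P^0}g|$.

Pinsker's inequality gives $\mathbb E_{P^0}g_1^2\le c_i/2$. For fixed $u$, Jensen's inequality shows that $g_2$ is a centered $\rho$-subgaussian function of $\mu\sim\tau$. Under $P^0$, data processing gives $I(U;\mu)\le a_i$. Lemma A.2 and $\rho\le1/2$ then yield $\mathbb E_{P^0}g_2^2\le a_i+2\rho^2$. Therefore
$$\mathbb E_{P^0}g^2\le c_i+2a_i+4\rho^2.$$
By the last claim of Lemma A.1,
$$\mathbb E_{P^0}g^2+\mathbb E_Qg^2\le3c_i+8a_i+12\rho^2.$$
The second claim now bounds the left side of (4) by $\sqrt{24\langle a_i\rangle(\rho^2+a_i+c_i)}$. Since $r\in[0,1]$, the first claim also bounds it by $\sqrt{\langle a_i\rangle}$. Together these prove (4).

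In joint training, $\mu-A-(U,W)$ is a Markov chain. Thus $P=P^0$ and $I(W;A\mid\mu)\le I(W;A)\le a_i+c_i$. Theorem 3.1 applied given $\mu$, followed by Jensen's inequality, gives
$$|\mathbb E_P[r-R_A(W)]|\le\sqrt{2\sigma^2(a_i+c_i)/m}.$$
Add (4) and average over $i$, using Cauchy–Schwarz and the concavity of $\langle\cdot\rangle$. ∎

### B.2 Proof of Theorem 5.2

Keep the notation above and let $V=S_i^{\rm va}$. Task $i$ contributes

$$
(\mathbb E_Qr-\mathbb E_{P^0}r)+(\mathbb E_{P^0}r-\mathbb E_Pr)+\mathbb E[r-R_V(W)].
$$

The first term is bounded by (4). Since $\mu-(A,V)-U$ is a Markov chain,

$$
b_i=I(U;\mu,V\mid A)=I(U;\mu\mid A)+I(U;V\mid A,\mu).\tag{5}
$$

*The third term.* Given $\mu$, the samples $A$ and $V$ are independent. By (5), $I(W;V\mid\mu)\le I(U,A;V\mid\mu)\le b_i$. Theorem 3.1 bounds this term by $\sqrt{2\sigma^2b_i/m_{\rm va}}$.

*The second term.* Put $\lambda=\rho^2/(\rho^2+\sigma^2/m_{\rm tr})$ and
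$$\tilde g=R_\mu(W)-\lambda R_A(W)-(1-\lambda)\bar R(W).$$
The pair $(W,A)$ has the same law under $P$ and $P^0$, so the second term equals $\mathbb E_{P^0}\tilde g-\mathbb E_P\tilde g$. For fixed $w$,
$$\tilde g=(1-\lambda)\big(R_\mu(w)-\bar R(w)\big)+\lambda\big(R_\mu(w)-R_A(w)\big).$$
Conditioning on $\mu$ shows that this is centered and subgaussian, with squared constant $(1-\lambda)^2\rho^2+\lambda^2\sigma^2/m_{\rm tr}=s^2$.

Under both $P$ and $P^0$, the pair $(\mu,A)$ has its true law, and
$$I(W;\mu,A)\le I(U,W;A)+I(U;\mu\mid A)\le a_i+c_i+b_i.$$
By Lemma A.2, both second moments of $\tilde g$ are at most $4s^2(1+a_i+b_i+c_i)$. By (5), $D_{\rm KL}(P\|P^0)=I(U;\mu\mid A)\le b_i$.

Lemma A.1 therefore bounds the second term by $4\sqrt{\langle b_i\rangle s^2(1+a_i+b_i+c_i)}$. It also bounds it by $\sqrt{\langle b_i\rangle}$, because $r\in[0,1]$. Take the smaller bound and average over $i$ as before. ∎

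### B.3 Proofs of Theorem 6.1, Corollary 6.2 and (3)

**Theorem 6.1.** Fix $i$. Let $P$ be the law of $(U,Z_{i,0:m_{\rm tr}})$, and let $Q$ be the product of the law of $U$ and the law of the examples. Let $\nu_k$ be the empirical measure of $Z_{i,1:k}$, and put $F=F_{U,Z_{i,0}}$. Task $i$ contributes $(\mathbb E_Q-\mathbb E_P)F(\nu_{m_{\rm tr}})$ to the error.

For $k\ge2$, let $\nu_k^{-j}$ be the empirical measure with the $j$th example removed, and define
$$d_k=F(\nu_k)-\frac1k\sum_{j=1}^kF(\nu_k^{-j}).$$
The measures $\nu_k^{-j}$ average to $\nu_k$, and each is within total variation $1/k$ of it. In the Taylor expansion at $\nu_k$ the linear terms therefore cancel, and $|d_k|\le M/(2k^2)$.

Under both $P$ and $Q$, the randomly ordered support examples are exchangeable given $(U,Z_{i,0})$. Hence $d_k$ has the same mean as $F(\nu_k)-F(\nu_{k-1})$ under each law, and

$$
(\mathbb E_Q-\mathbb E_P)F(\nu_{m_{\rm tr}})=(\mathbb E_Q-\mathbb E_P)F(\nu_M)+\sum_{k=M+1}^{m_{\rm tr}}(\mathbb E_Q-\mathbb E_P)d_k.
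$$

The variable $F(\nu_M)$ lies in $[0,1]$ and depends only on $(U,Z_{i,0:M})$. The variable $d_k$ lies in an interval of length $M/k^2$ and depends only on $(U,Z_{i,0:k})$. On these coordinates, $\mathrm{TV}(P,Q)\le\sqrt{\langle I(U;Z_{i,0:k})/2\rangle}$. Sum over $k$ and average over $i$ using concavity. ∎

**Corollary 6.2.** Given $\mu_i$, the examples are independent. The chain rule and data processing give
$$I(U;Z_{i,0:k})\le I(U;\mu_i)+I(U;Z_{i,1:k}\mid\mu_i)+I(U,S_i^{\rm tr};Z_{i,0}\mid\mu_i).$$
Apply Lemma A.3 given $\mu_i$ to the randomly ordered support and query sets. The second term is at most $\frac k{m_{\rm tr}}I(U;S_i^{\rm tr}\mid\mu_i)$, and by (5) the third is at most $b_i/m_{\rm va}$. Summing over tasks as in (2) gives $I_k\le x+ky$, where
$$x=\frac{I(U;\mu_{1:n})}n+\frac{I(U;S^{\rm va}_{1:n}\mid S^{\rm tr}_{1:n})}{nm_{\rm va}},\qquad y=\frac{I(U;S^{\rm tr}_{1:n}\mid\mu_{1:n})}{nm_{\rm tr}}.$$
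We have $\sum_{k>M}Mk^{-2}\le1$ and $\sum_{k>M}Mk^{-3/2}\le2\sqrt M$. So the bound of Theorem 6.1 is at most $2\sqrt{x/2}+3\sqrt{My/2}\le\sqrt{2x}+\sqrt{5My}$. ∎

**Formula (3).** Fix the additive noise and let $\delta=\mathrm{TV}(\nu,\nu')$. The signed measure $\nu'-\nu$ has absolute mass $2\delta$. Differentiating the iterates $w_r$ along the segment gives
$$\|\dot w_{r+1}\|\le(1+\beta L)\|\dot w_r\|+2\beta G\delta,$$
$$\|\ddot w_{r+1}\|\le(1+\beta L)\|\ddot w_r\|+\beta\big(H\|\dot w_r\|^2+4L\delta\|\dot w_r\|\big).$$
Both derivatives vanish at $r=0$. Hence, for $r\le K$,
$$\|\dot w_r\|\le2G\Lambda\delta,\qquad\|\ddot w_r\|\le(4HG^2\Lambda^3+8LG\Lambda^2)\delta^2.$$
The second derivative of $\ell(w_K,z)$ is at most $L\|\dot w_K\|^2+G\|\ddot w_K\|$ in absolute value. Averaging over the noise gives (3). ∎

### B.4 Proof of Theorem 6.3

Fix $i$. Compare the outer loop with a reference loop that draws its batches from $[n]\setminus\{i\}$ and so never reads $S_i$.

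Draw a uniform $(B-1)$-subset of $[n]\setminus\{i\}$, and a uniform further index $i'\ne i$ outside it. Adding $i'$ to the subset gives a reference batch. Adding $i$ with probability $p$, and $i'$ otherwise, gives a true batch.

Condition on the data, the past iterates, the subset, $i'$ and the meta-gradients. After a common affine change of variables, the two transition laws are
$$(1-p)\mathcal N(0,\mathbb I)+p\,\mathcal N(v,\mathbb I)\quad\text{and}\quad\mathcal N(0,\mathbb I),\qquad\|v\|=\Delta_t.$$
Their relative entropy is at most $p\Delta_t^2/2$ by convexity. It is also at most their $\chi^2$ divergence, which is $p^2(e^{\Delta_t^2}-1)$.

Now $a_i+b_i=I(U;S_i)\le I(U^{0:T};S_i\mid S_{-i})$. The last quantity is at most the expected relative entropy between the two trajectory laws. Joint convexity, the chain rule and averaging over $i$ give $a+b\le\varepsilon_{\rm out}$.

Similarly, compare the inner loop started at $U$ with the loop that uses $\bar h$ in place of $h_{i,k}$. Step $k$ costs at most $\frac{\beta_k\gamma'_k}4\mathbb E\|h_{i,k}-\bar h(W_i^{k-1})\|^2$, so $c\le\varepsilon_{\rm in}$.

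Finally, $s\le\rho\le1/2$ gives $s^2(1+a+b+c)\le\rho^2+a+b+c$, and $5\sqrt a+4\sqrt b\le7\sqrt{a+b}$. Substitute these in Theorem 5.2. ∎

### B.5 Proof of Theorem 7.1

Write $\gtrsim$ for an inequality up to an absolute constant. The right side of Theorem 5.2 is at most a constant times the largest of

$$
\sigma\sqrt{\frac b{m_{\rm va}}},\qquad\rho\sqrt{\langle a\rangle},\qquad\sqrt{\langle a\rangle\langle c\rangle},\qquad\langle a\rangle,\qquad\sqrt{\langle s^2b\rangle},\qquad\mathbf 1_{\{c\ge4\}}\sqrt{\langle b\rangle\langle s^2c\rangle}.
$$

Indeed, if $a\ge1$, its third term is at most $4\langle a\rangle$. If $a<1$, use the subadditivity of $\langle\cdot\rangle$ and the inequality $\langle b\rangle\langle s^2(6+b)\rangle\le7\langle s^2b\rangle$.

We attain the six quantities in turn, assuming in each case that the quantity is positive. In every construction, the information quantities not mentioned are zero.

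**1. Query noise.** A task is a label $l$. An example is $(l,Y)$ with $Y\sim\mathcal N(0,\sigma^2\mathbb I_d)$ and $d=\lceil b\rceil$. Set $W=U$ and

$$
\ell(u,(l,Y))=\frac12-\frac1{\sqrt d}\sum_{j=1}^du_{l,j}Y_j.\tag{6}
$$

All risks equal $1/2$. Use the table learner with $\kappa_j^2=b/d$, where $X_j$ is the sign of the query mean of $Y_j$. By Lemma A.4, $U$ is independent of the support sets and has information at most $nb$. The error is at least $\frac12\sigma\sqrt{2b/(\pi m_{\rm va})}$.

**2. Task heterogeneity.** A task is a point mass at $(l,\theta)$, where $\theta$ is a uniform sign. Use one column, with $X=\theta$ and $\kappa^2=\langle a\rangle$, so that $I(U;A_{1:n})\le na$. Set $W=U$ and $\ell=\frac12-\rho u_l\theta$. The error is at least $\frac12\rho\sqrt{\langle a\rangle}$.

**3. Recognizing a support set.** Keep these tasks and this meta-learner. Let $W$ be a sign with mean $\sqrt{\langle c\rangle}\,u_l\theta$, and let $\ell=(1-w)/2$. Then $I(W_i;A_i\mid U)\le c$, and the error is at least $\frac14\sqrt{\langle a\rangle\langle c\rangle}$.

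**4. Excluding unseen tasks.** A task is a point mass at a uniform $l\in[2n]$. The set $U$ contains no training label, and contains each other label independently with probability $1-e^{-a}$. Comparing with the law that treats all labels in this way gives $I(U;A_{1:n})\le na$.

Let $W=\mathbf 1\{l\in U\}$ and $\ell=w$. Every training task has $W_i=0$. The error is at least $(1-e^{-a})/2\gtrsim\langle a\rangle$.

**Hiding the task.** In the last two constructions, a task has a label $l$ and a parameter $\theta$ in a finite set. An example contains $l$ and a Gaussian vector $Y$ whose mean depends on $\theta$.

Embed the parameter set in a finite field of size at least $(m_{\rm tr}+1)^2$. Give the task a polynomial $f$ as in Lemma A.5 with $k=m_{\rm tr}$. Append to each example a pair $(x,f(x))$, with $x$ uniform.

Let $E$ be the event that the abscissas of the support set and of the first query example are all distinct. Then $\mathbb P(E)\ge1/2$, and on $E$ the meta-learner can compute $\theta$. Given only the support set $A$ and all abscissas, the posterior of $\theta$ depends only on the support vectors $Y$.

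The scores below are independent and centered under this conditioning. By Lemma A.4, both constructions therefore have $I(U;A_{1:n})=0$. We also use $s\le\rho$ and $m_{\rm tr}s^2\le\sigma^2$.

**5. Residual uncertainty.** Put $d=\min\{\lceil b\rceil,\lfloor1/(4s^2)\rfloor\}\ge1$. Let $\theta$ be uniform on $\{\pm1\}^d$ and $Y\sim\mathcal N(s\theta,m_{\rm tr}s^2\mathbb I_d)$. Use $W=U$ and the loss (6). Assumption 1 holds because $s\sqrt d\le1/2$.

Take
$$X_j=\tfrac12\mathbf 1_E\big(\theta_j-\mathbb E[\theta_j\mid A]\big),\qquad\kappa_j^2=\langle b/d\rangle.$$
The information is at most $nb$. The support mean of $Y_j/s$ is $\theta_j$ plus a standard Gaussian, so $v_0=\mathbb E\,\mathrm{Var}(\theta_j\mid A)$ is a positive absolute constant. By Lemma A.4 the error is at least
$$\frac{v_0}8\,s\sqrt{\min\{b,d\}}\gtrsim\sqrt{\langle s^2b\rangle}.$$

**6. Uncertainty selected by the base learner.** Let $c\ge4$ and $\lambda=\frac12\min\{\sqrt c,1/s\}\ge1$. Let $\theta_1,\dots,\theta_N$ be independent Bernoulli variables with parameter $q$, where $\log\frac{1-q}q=\lambda^2/2$. Let $Y\sim\mathcal N(\lambda s\theta,m_{\rm tr}s^2\mathbb I_N)$, and put $Y_0=\theta_0=0$. A predictor is a pair $(u,j)$, and its loss is $\frac12-u_lY_j$.

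We first check Assumption 1. Risks lie in $[0,1]$ because $\lambda s\le1/2$. The Kearns–Saul inequality [23, 24] states that
$$\mathbb Ee^{t(\theta_j-q)}\le\exp\Big(\frac{(1-2q)t^2}{4\log((1-q)/q)}\Big),\qquad t\in\mathbb R.$$
Write $u_l\theta_j=u_l(\theta_j-q)+qu_l$ and condition on $l$. The risk of a fixed predictor is then subgaussian with squared constant $s^2(1-2q+\lambda^2q^2)$. This is at most $\rho^2$, since $\lambda^2q\le\lambda^2e^{-\lambda^2/2}\le2$.

Let $y_j\sim\mathcal N(\lambda\theta_j,1)$ be the support mean of $Y_j/s$. The posterior log-odds of $\theta_j=1$ are $\lambda(y_j-\lambda)$. Call $j$ *ambiguous* if $|y_j-\lambda|\le1/\lambda$. An ambiguous coordinate has posterior variance at least $e/(1+e)^2>1/6$. Considering $\theta_j=0$ and $y_j\in[\lambda-1/\lambda,\lambda]$ shows that each coordinate is ambiguous with probability
$$\omega\ge\frac{e^{-\lambda^2/2}}{2\lambda\sqrt{2\pi}}.$$

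The base learner returns $(U,j^*)$, where $j^*$ is the first ambiguous coordinate, or $0$ if there is none. Choose $N$ so that $\mathbb P(j^*\ne0)\ge1/2$. Since $j^*$ is a function of a geometric variable with parameter $\omega$, its entropy gives
$$I(W_i;A_i\mid U)\le1+\log(1/\omega)\le4\lambda^2\le c.$$

Use one column, with $X=\mathbf 1_E(\theta_{j^*}-\mathbb E[\theta_{j^*}\mid A])$ and $\kappa^2=\langle b\rangle$. The information is at most $nb$. By Lemma A.4 the error is at least
$$\tfrac12\kappa\lambda s\,\mathbb P(E)\,\mathbb E\,\mathrm{Var}(\theta_{j^*}\mid A)\ge\frac{\kappa\lambda s}{48}\gtrsim\sqrt{\langle b\rangle\langle s^2c\rangle}.$$

**Joint training.** Constructions 2–4 apply unchanged. Construction 1, with budget $a$ and all $m$ examples, gives an error $\gtrsim\sigma\sqrt{a/m}$.

For the remaining term, keep $U$ constant. Let the base learner output $d=\lceil c\rceil$ independent signs, the $j$th with mean $\sqrt{c/d}$ times the sign of the sample mean of $Y_j$. Use the loss $\frac12-d^{-1/2}\sum_jw_jY_j$. The information is at most $c$, and the error is $\sigma\sqrt{2c/(\pi m)}$. ∎

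### B.6 Proof of Theorem 7.2

We hide one bit at each of a geometric sequence of sample sizes. The loss is built so that all bits contribute to the error, while at most one scale contributes to the curvature at any point.

**Environment.** Let $k_j=4^jM$ for $0\le j\le J$, where $J$ is the least index with $k_J\ge m_0$. Then $320k_J\le m_{\rm tr}$. Let $\mathbb F_j$ be a field whose size $q_j$ is a power of two in $[2k_j,4k_j)$.

A task consists of a label $l$ and independent uniform polynomials $f_j$ over $\mathbb F_j$, each of degree at most $k_j$. An example contains $l$ and one pair $(x_j,f_j(x_j))$ for each $j$, with independent uniform abscissas. Let $\chi_j(f)\in\{\pm1\}$ be a balanced function of the coefficient of $x^{k_j}$ in $f$.

Let $\pi_f\in\mathbb R^{\mathbb F_j^2}$ be the uniform probability vector on the graph of $f$. Distinct polynomials agree in at most $k_j$ points, so

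$$
\|\pi_f-\pi_{f'}\|^2\ge\frac{2(q_j-k_j)}{q_j^2}\ge\frac1{q_j}.\tag{7}
$$

**Loss.** For $v=(v_0,\dots,v_J)$ with $v_j\in\mathbb R^{\mathbb F_j^2}$, define
$$r_j(v)=5q_j\min_f\|v_j-\pi_f\|^2,\qquad D_j(v)=\sum_{h\le j}2^{j-h}r_h(v).$$
By (7), the minimizer $\hat f_j$ is unique and locally constant wherever $r_j\le1$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put
$$\Psi_j(v)=\chi_j(\hat f_j)\,\psi(D_j(v)),$$
with value $0$ when $D_j\ge1$. Near any point with $D_j\le1$, the function $D_j$ is quadratic and $\hat f_j$ is constant. Hence $\Psi_j$ is smooth.

Let $e(z)$ concatenate the indicator vectors of the pairs in the example $z$. With $\epsilon=1/(4(J+1)^2)$ and an absolute constant $\epsilon_0\le1/8$ chosen below, define

$$
\ell((u,v),z)=\frac12-\epsilon\sin\big(v\cdot e(z)\big)-\epsilon_0\sum_{j=0}^J4^{-j}\sin\Big(\frac\pi2u_{l,j}\Big)\Psi_j(v).
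$$

This loss is smooth and lies in $[0,1]$.

**Base learner.** The meta-parameters are the points $(u,0)$, where $u$ is a table of signs. Since $r_0(0)=5$, every $\Psi_j$ vanishes near $v=0$. One gradient step of size $1/\epsilon$ on a measure $\nu$ therefore leads to $(u,v(\nu))$, where $v(\nu)=\int e\,d\nu$.

**Curvature.** Since $D_{j+1}\ge2D_j$, at most one index has $D_j\in(1/2,1)$ at any point. For all other indices the Hessian of $\Psi_j$ vanishes there.

Consider a segment with $\mathrm{TV}(\nu,\nu')=\delta$. Each block $v_h$ moves with speed at most $2\delta$, and

$$
\sum_{h\le j}2^{j-h}\,5q_h\le40k_j.\tag{8}
$$

Where $D_j<1$, it is thus the squared norm of an affine function whose squared speed is at most $160k_j\delta^2$. Consequently
$$|\Psi_j''|\le160\,C_\psi k_j\delta^2,\qquad C_\psi=4\|\psi''\|_\infty+2\|\psi'\|_\infty.$$
The term $\epsilon\sin(v\cdot e(z))$ has second derivative at most $\epsilon(J+1)^2\delta^2=\delta^2/4$ in absolute value. Since $4^{-j}k_j=M\ge1$, the choice $\epsilon_0=\min\{1/8,1/(320C_\psi)\}$ makes the curvature at most $M$.

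**Meta-learner and information.** Let $X_j=\chi_j(f_j)$ if the support set contains more than $k_j$ distinct abscissas at scale $j$, and $X_j=0$ otherwise. This score is centered and computable from the data. Use the table learner with
$$\kappa_0^2=\alpha_{k_0},\qquad\kappa_j^2=\alpha_{k_j}-\alpha_{k_{j-1}}\quad(j\ge1).$$

Fix $k$. Let $\mathcal G_i$ consist of the label of task $i$, all its abscissas, the random positions defining $Z_{i,0:k}$, these $k+1$ examples, and its polynomials with $k_j\le k$. By Lemma A.5, the signs $\chi_j(f_j)$ with $k_j>k$ are independent and uniform given $\mathcal G_i$. Lemma A.3 and parts 1 and 3 of Lemma A.4 give
$$nI_k\le I\big(U;(Z_{i,0:k})_{i\le n}\big)\le n\sum_{j:\,k_j\le k}\kappa_j^2\le n\alpha_k.$$

**Error.** Let $\hat v$ be the adapted parameter of a task, and put
$$D_j^*=\sum_{h\le j}2^{j-h}\,5q_h\|\hat v_h-\pi_{f_h}\|^2.$$
Each squared norm has mean at most $1/m_{\rm tr}$. By (8) and Markov's inequality, $\mathbb P(D_j^*>1/2)\le80k_j/m_{\rm tr}\le1/4$.

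Suppose $D_j^*\le1/2$. Then $\Psi_j(\hat v)=\chi_j(f_j)$. Moreover $X_j=\chi_j(f_j)$, because missing half of the abscissas would force $\|\hat v_j-\pi_{f_j}\|^2\ge1/(2q_j)$. Hence $\mathbb E[X_j\Psi_j(\hat v)]\ge3/4-1/4=1/2$.

The first two terms of the loss do not involve $U$ and cancel in the error. Lemma A.4 gives
$$\mathrm{gen}^{\rm alt}\ge\frac{\epsilon_0}4\sum_{j=0}^J4^{-j}\kappa_j.$$

Finally, $\sum_{k>k_{j-1}}Mk^{-2}\le4^{1-j}$ and $\sqrt{\alpha_{k_j}}\le\sum_{h\le j}\kappa_h$. Grouping the indices $k$ into the ranges $(k_{j-1},k_j]$ yields
$$\sqrt{\alpha_M}+\sum_{k=M+1}^{m_0}\frac M{k^2}\sqrt{\alpha_k}\le4\sum_{j=0}^J4^{-j}\sqrt{\alpha_{k_j}}\le\frac{16}3\sum_{j=0}^J4^{-j}\kappa_j.$$
The theorem follows with $C=64/(3\epsilon_0)$. ∎
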